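\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\DeclareMathOperator{\st}{st}
\DeclareMathOperator{\core}{core}

\title[The Limits of Learning Linearly Embedded Graphs]{The Limits of Learning Linearly Embedded Graphs: Sharp Global and Local Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Stratified space learning, embedded graphs, Hausdorff noise, lower bounds, local algorithms}

\begin{document}

\begin{abstract}
Bokor, Turner and Williams recover a linearly embedded graph, including its vertices of degree $2$, from a point cloud within Hausdorff distance $\eps$ of it. We determine how far their geometric assumptions can be weakened. If vertices are at least $L$ apart, then as $L/\eps\to\infty$ the thresholds are $4\eps$ for the separation of non-incident vertices and edges, $8\eps/L$ for the angle between edges, and $16\eps/L$ for the bend at a vertex of degree $2$. For methods which, like theirs, label each sample from a neighbourhood and then cluster, the last threshold is $18\eps/L$. Between $16$ and $18$ the sample determines the graph, but no such method always finds the vertices. This holds for neighbourhoods of any fixed radius in $\R^n$, $n\geq3$, and for radii up to order $L^2/\eps$ in the plane. The positive results are existence statements, with no bound on running time.
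\end{abstract}

\maketitle

\section{Introduction}

Data sampled from road networks and other branching objects do not lie near a manifold, and are better described by stratified spaces. Guarantees for learning such spaces require the geometric features to be large compared with the noise. It is then natural to ask which of these requirements belong to the problem, and which belong to the method. We answer this for graphs with straight edges.

A standard approach is to label each sample according to the shape of the data around it, and then to cluster the labelled points. Aanjaneya et al.\ \cite{aanjaneya} reconstruct metric graphs in this way. Lecci, Rinaldo and Wasserman \cite{lecci} analyse that algorithm on random samples, and prove minimax lower bounds using one pair of graphs for each geometric parameter. Section \ref{sec:examples} follows the same plan. Their model excludes vertices of degree $2$, and their lower bounds concern the number of samples. Results on homotopy type \cite{fasy,kmm}, and the recent resolution limits for diffusion scores in \cite{zhao}, likewise do not distinguish a corner from an interior point of an edge. Attali et al.\ \cite{attali} obtain tight constants under Hausdorff noise for sets of positive reach, which have no corners or branch points.

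Our starting point is the work of Bokor, Turner and Williams \cite{btw}, whose algorithm recovers the whole abstract graph under five assumptions on the embedding. They observe that these assumptions are not sharp, but give no lower bounds. The extension to $2$-complexes by Bleile \cite{bleile} keeps the same bound on the angle at a vertex of degree $2$. Here we find the optimal form of the five assumptions, both for arbitrary methods and for methods based on local labelling. The two answers differ.

Throughout, $n\geq2$ and $B_s(x)$ is the closed ball of radius $s$ about $x$. A \emph{linearly embedded graph} is a finite simple graph in $\R^n$ whose edges are closed segments, meeting only in common endpoints. We identify it with the union of its vertices and edges. An \emph{$\eps$-sample} of $G$ is a finite set $P$ with Hausdorff distance $d_H(G,P)\leq\eps$. The \emph{bend} at a vertex of degree $2$ is $\pi$ minus the angle between its edges.

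\begin{assumption}\label{as}
Fix $\eps>0$, $L\geq10\eps$ and $\alpha,\beta\in(0,1]$. We write $\cG$ for the class of linearly embedded graphs in $\R^n$ in which
\begin{enumerate}
\item distinct vertices are at least $L$ apart,
\item each vertex is more than $4\eps$ from every edge not containing it,
\item edges with no common vertex are more than $4\eps$ apart,
\item edges with a common vertex form an angle of at least $\alpha$,
\item every vertex of degree $2$ has bend at least $\beta$.
\end{enumerate}
\end{assumption}

There is no bound on the degrees or on the number of vertices. Our results are in terms of the two lengths
\[
L_0=\max\left\{\frac{8\eps}{\alpha},\frac{16\eps}{\beta}\right\},\qquad
L_1=\max\left\{\frac{8\eps}{\alpha},\frac{18\eps}{\beta}\right\}.
\]
The first is the threshold for the sample to determine the graph.

\begin{theorem}\label{thm:global}
Under Assumption \ref{as}, the following hold.
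\begin{enumerate}
\item[(a)] If $L\geq L_0+20\eps$, any two graphs in $\cG$ with a common $\eps$-sample are isomorphic, by an isomorphism moving each vertex less than $L_0/2+10\eps$.
\item[(b)] If $L\leq L_0-8\eps$, there are two graphs in $\cG$ with different numbers of vertices and a common $\eps$-sample.
\item[(c)] For every $L,\alpha,\beta$, the conclusion of (b) holds if $4\eps$ is replaced by a smaller number in condition (2), or in condition (3) when $n\geq3$.
\end{enumerate}
\end{theorem}

In the plane, condition (3) follows from condition (2). To describe methods based on local labelling, let $\mathfrak G_\tau(X)$ be the graph on a finite set $X$ joining points at distance at most $\tau$.

\begin{definition}[Local rule]
A \emph{local rule of radius $K$} selects from each finite $P\subset\R^n$ a subset $P_0$, in such a way that whether $p\in P_0$ depends only on $p$ and $P\cap B_K(p)$. It \emph{detects vertices} if there is a $\tau\leq K$ with the following property. For every $G\in\cG$ and every $\eps$-sample $P$ of $G$, there is a bijection between the vertices of $G$ and the components of $\mathfrak G_\tau(P_0)$, such that the component assigned to $v$ lies in $B_K(v)$.
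\end{definition}

A rule may use the coordinates of the points, all the parameters, and unlimited computation.

\begin{theorem}\label{thm:local}
There is an absolute constant $C$ such that, under Assumption \ref{as}, the following hold.
\begin{enumerate}
\item[(a)] If $L\geq L_1+100\eps$, some local rule of radius $6L$ detects vertices.
\item[(b)] Suppose $L\leq L_1-C\eps$. If $n\geq3$, no local rule of any finite radius detects vertices. If $n=2$, no local rule of radius at most $\max\{6L,\,L/(20\beta)\}$ does.
\end{enumerate}
\end{theorem}

Hence, when $L_0+20\eps\leq L\leq L_1-C\eps$, the sample determines the graph but these rules cannot find its vertices.

In \cite{btw} there is a scale $R\geq12\eps$, vertices are more than $L=9R/2+6\eps$ apart, and the vertices are found by a local rule of radius $L/3$. The table compares the bounds to leading order as $L/\eps\to\infty$.

\begin{center}
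\begin{tabular}{lccc}
 & Assumed in \cite{btw} & Any method & Local rules\\ \hline
Vertex to edge & $L/3$ & $4\eps$ & $4\eps$\\
Edge to edge ($n\geq3$) & $5\eps$ & $4\eps$ & $4\eps$\\
Angle & $45\eps/L$ & $8\eps/L$ & $8\eps/L$\\
Bend & $\sqrt{72\eps/L}$ & $16\eps/L$ & $18\eps/L$
\end{tabular}
\end{center}

The constants $16$ and $18$ have a common source. Two graphs with a common sample are within $2\eps$ of each other. To first order, a corner with arms of lengths $t$ and $L-t$ fits within $2\eps$ of a line when its bend is at most $4\eps/t+4\eps/(L-t)$. At $t=L/2$ this is $16\eps/L$, and below this value a vertex of one graph can sit midway between two vertices of the other. At $t=L/3$ it is $18\eps/L$, and below this value three interleaved polygons can share a sample. They agree on the number of vertices, but selecting one of them requires counting modulo $3$ along the whole curve. We turn this into a proof by symmetry and cut-and-paste arguments, of the kind used for lower bounds in distributed computing \cite{angluin,goos}.

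Section \ref{sec:lemmas} contains the geometric lemmas. Sections \ref{sec:structure} and \ref{sec:examples} prove Theorem \ref{thm:global}, and Section \ref{sec:local} proves Theorem \ref{thm:local}. Section \ref{sec:prediction} gives two consequences for estimating the positions of vertices.

\section{Geometric Lemmas on Tubes}\label{sec:lemmas}

In this section and the next we assume $L\geq L_0+20\eps$. Set
\[
\delta=2\eps,\qquad \ell=\frac{L_0}{2}=\max\left\{\frac{2\delta}{\alpha},\frac{4\delta}{\beta}\right\},\qquad r=\ell+\delta,\qquad \rho=\frac L2-3\delta.
\]
Then $\ell\geq4\delta$ and $r+\delta\leq\rho$.

The \emph{tube} $T(X)$ of a compact set $X$ is its closed $\delta$-neighbourhood. The \emph{pieces} of a graph are its edges and its isolated vertices. The \emph{star} $\st(v)$ is the union of the pieces containing the vertex $v$, and
\[
\core(v)=T(\st(v))\cap B_\rho(v).
\]
Two graphs are \emph{close on} a set $X$ if every point of either graph that lies in $X$ is within $\delta$ of the other graph. If two graphs have $\eps$-samples which agree on $B_{s+\eps}(v)$, they are close on $B_s(v)$.

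We repeatedly use two elementary facts. If a connected set is covered by two closed sets and meets both, it meets their intersection. If $e$ is an edge at $v$, $x\in T(e)$ and $\|x-v\|>\delta$, then the angle between $x-v$ and $e$ is at most $\arcsin(\delta/\|x-v\|)$.

We first show that one can pass from one tube to another only near a vertex.

\begin{lemma}\label{lem:overlap}
Let $G\in\cG$.
\begin{enumerate}
\item[(a)] If $e\neq f$ are pieces and $x\in T(e)\cap T(f)$, then $e$ and $f$ are edges with a common vertex $w$, and $\|x-w\|\leq r$.
\item[(b)] If $v$ is a vertex, every connected subset of $T(G)\cap B_{L/2}(v)$ which meets $T(\st(v))$ is contained in $T(\st(v))$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The two pieces are within $4\eps$ of each other, so by conditions (1)--(3) they are edges with a common vertex $w$. If $\|x-w\|>\delta$, then $\alpha\leq2\arcsin(\delta/\|x-w\|)$, and so
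\[
\|x-w\|\leq\frac{\delta}{\sin(\alpha/2)}\leq\delta\cot(\alpha/2)+\delta\leq r.
\]

(b) By (a), a point lying both in $T(\st(v))$ and in the tube of a piece not containing $v$ is within $r$ of a neighbour of $v$. Its distance from $v$ is therefore at least $L-r>L/2$. The claim follows by connectedness.
\end{proof}

The next lemma limits how much of a star can lie near a single line. Say that an edge at $v$ \emph{follows} a line $\lambda$ if its initial segment of length $r$, starting from $v$, is within $\delta$ of $\lambda$.

\begin{lemma}\label{lem:follow}
Let $v$ be a vertex of $G\in\cG$. An edge at $v$ which follows $\lambda$ makes an angle less than $\beta/2$ with $\lambda$. At most one edge at $v$ follows $\lambda$ in each of its two directions.
\end{lemma}

\begin{proof}
Along the initial segment, the displacement perpendicular to $\lambda$ is at most $2\delta$. The displacement parallel to $\lambda$ thus reaches $\sqrt{r^2-4\delta^2}\geq\ell$, and the angle is at most $\arctan(2\delta/\ell)<\beta/2$.

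Suppose two edges follow $\lambda$ in the same direction. They cross a hyperplane perpendicular to $\lambda$, at distance $\ell$ from $v$, in points at most $2\delta$ apart. The angle between them is then less than $2\delta/\ell\leq\alpha$, contrary to condition (4).
\end{proof}

At a vertex of large degree the tubes can fill a ball of radius nearly $r$, and an edge of another graph might cross this ball far from its centre. The following lemma rules this out. It is the reason our bounds do not depend on the degrees.

\begin{lemma}\label{lem:centre}
Let $G,G'\in\cG$ be close on $B_{L/2}(v)$, where $v$ is a vertex of $G$. Let $e'$ be an edge of $G'$ which meets $\core(v)$, and whose endpoints are both at least $L/2$ from $v$. Then $v\in T(e')$.
\end{lemma}

\begin{proof}
Let $\lambda$ be the line containing $e'$, let $y$ be the projection of $v$ to $\lambda$, and put $h=\|v-y\|\leq\rho$. Some point of $e'$ is nearer to $v$ than both endpoints, so $e'$ contains the whole chord $\lambda\cap B_{L/2}(v)$. By Lemma \ref{lem:overlap}(b), this chord lies in $T(\st(v))$.

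We begin by bounding $h$. Take points $a,b$ on the same half of the chord, with $\|a-v\|=\rho$ and $\|b-v\|=L/2$. The segment $\overline{ab}$ avoids $B_r(v)$, so by Lemma \ref{lem:overlap}(a) it lies in the tube of a single edge at $v$. Hence $\sin\angle avb\leq\delta/\rho+2\delta/L$. Computing the area of the triangle $avb$ in two ways gives
\[
h\|a-b\|=\frac{\rho L}{2}\sin\angle avb\leq\delta\left(\frac L2+\rho\right)<\delta L.
\]
Since $\|a-b\|\geq3\delta$, we obtain $h<L/3$.

The point $y$ is at least $L/2-h$ from both endpoints of $e'$, and $e'$ has length at least $L$. So there is a point $m\in e'$ with $\|m-y\|\leq h$ which is at least $L/2$ from both endpoints. As $\|m-v\|\leq\sqrt2\,h<L/2$, the point $m$ is on the chord, and lies in the tube of some piece containing $v$. Let $\widetilde m$ be the point of that piece nearest to $m$. Then $\|m-\widetilde m\|\leq\delta$ and $\|\widetilde m-v\|\leq\|m-v\|<L/2$.

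Suppose that $v\notin T(e')$. The segment from $\widetilde m$ to $v$ lies in $G\cap B_{L/2}(v)\subset T(G')$. It starts in $T(e')$ and ends outside it, so it contains a point
\[
x=(1-t)\widetilde m+tv
\]
lying both in $T(e')$ and in the tube of another piece of $G'$. By Lemma \ref{lem:overlap}(a), $x$ is within $r$ of an endpoint of $e'$.

Now $z=(1-t)m+tv$ is within $\delta$ of $x$, so $th=d(z,\lambda)\leq2\delta$. The projection of $z$ to $\lambda$ is at distance $t\|m-y\|\leq th\leq2\delta$ from $m$. Hence the projection of $x$ is within $3\delta$ of $m$, and $x$ is at least $L/2-3\delta>r$ from both endpoints of $e'$. This is a contradiction.
\end{proof}

\section{Determining the Abstract Graph}\label{sec:structure}

We now match two close graphs, first on vertices and then on edges. We keep the hypotheses local, as Section \ref{sec:local} will need them in that form.

\begin{proposition}\label{prop:partner}
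Let $G,G'\in\cG$ be close on $B_{L/2}(v)$, where $v$ is a vertex of $G$. Then $G'$ has exactly one vertex $v'$ with $\|v-v'\|<L/2$. Moreover, $v'\in T(\st(v))$ and $\|v-v'\|<\ell+5\delta$.
\end{proposition}

We call $v'$ the \emph{partner} of $v$ in $G'$.

\begin{proof}
Uniqueness follows from condition (1). Suppose that $T(\st(v))$ contains no vertex of $G'$ at distance less than $L/2$ from $v$.

Take $x\in\st(v)\cap B_r(v)$, and a point $a$ on a piece $e'$ of $G'$ with $\|x-a\|\leq\delta$. Then $a\in\core(v)$. If $e'$ had a vertex $w$ with $\|w-v\|<L/2$, Lemma \ref{lem:overlap}(b) applied to $\overline{aw}$ would give $w\in T(\st(v))$, which we have excluded. So $e'$ is an edge with both endpoints at least $L/2$ from $v$, and Lemma \ref{lem:centre} gives $v\in T(e')$. By Lemma \ref{lem:overlap}(a), only one edge of $G'$ has these two properties. Thus $e'$ does not depend on $x$, and every edge at $v$ follows the line $\lambda$ containing $e'$.

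The chord $\lambda\cap B_{L/2}(v)$ lies in $e'$, and hence in $T(\st(v))$ by Lemma \ref{lem:overlap}(b). It extends more than $\delta$ to each side of the hyperplane through $v$ perpendicular to $\lambda$. So $v$ has an edge in each direction of $\lambda$. By Lemma \ref{lem:follow}, $v$ has degree $2$ and bend less than $\beta$, contrary to condition (5).

This proves that $v'$ exists and lies in $T(\st(v))$. All the hypotheses still hold with $L$ replaced by $L_0+20\eps=2(\ell+5\delta)$, which gives the last inequality.
\end{proof}

It follows that an edge cannot pass through a core without ending at the corresponding vertex.

\begin{proposition}\label{prop:core}
Let $G,G'\in\cG$ be close on $B_L(v)$, where $v$ is a vertex of $G$. Every piece of $G'$ which meets $\core(v)$ contains the partner $v'$ of $v$.
\end{proposition}

\begin{proof}
Proposition \ref{prop:partner}, applied at $v'$ with the graphs exchanged, gives $v\in T(\st(v'))$. Suppose a piece $e'$ meets $\core(v)$ and does not contain $v'$. Its vertices are more than $L/2$ from $v$, so it is an edge, and $v\in T(e')$ by Lemma \ref{lem:centre}. Thus $v$ lies in the tubes of $e'$ and of another piece of $G'$. Lemma \ref{lem:overlap}(a) puts $v$ within $r<L/2$ of an endpoint of $e'$, a contradiction.
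\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:global}(a)]
Graphs $G,G'\in\cG$ with a common $\eps$-sample are close on $\R^n$. By Proposition \ref{prop:partner}, applied in both directions, $v\mapsto v'$ is a bijection of the vertex sets. It moves vertices less than $\ell+5\delta=L_0/2+10\eps$.

Let $\overline{uv}$ be an edge of $G$, and suppose that $u'$ and $v'$ are not adjacent. We have $v\in T(\st(v'))$ and $u\in T(\st(u'))$, and no piece at $u'$ contains $v'$. Since $\overline{uv}\subset T(G')$ is connected, it has a point $x\in T(e')\cap T(f')$, where $e'$ contains $v'$ and $f'$ does not. By Lemma \ref{lem:overlap}(a), these are edges with a common vertex $w'$, and $x\in\core(w')$. The vertex $w'$ is a neighbour of $v'$, so it is neither $u'$ nor $v'$. But Proposition \ref{prop:core} says that its partner is $u$ or $v$, a contradiction.

So edges map to edges. By symmetry, the same is true of the inverse map.
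\end{proof}

This result covers every graph allowed in \cite{btw}, and not only those with $R/\eps$ large. There, with $x=\eps/R\leq1/12$, angles are at least $\Phi$ and bends are at least $\pi-\Psi$, where
\begin{align*}
\Phi&=\arccos\left(1-\frac{18x^2}{(1-x)^2}\right)+2\arcsin\frac{2x}{1-x}\geq4x,\\
\pi-\Psi&=\arctan\frac{1+3x}{6x}-\arcsin\frac{1-4x-9x^2}{(1+x)\sqrt{1+6x+34x^2}}\\
&\geq\frac\pi2-6x-\arcsin\frac{1-4x}{1+4x}=2\arctan(2\sqrt x)-6x\geq(4\pi-6)x.
\end{align*}
The last step uses concavity on $[0,1/12]$. For $L=9R/2+6\eps$, Theorem \ref{thm:global}(a) applies with $\alpha=8\eps/(L-20\eps)\leq2.4x$ and $\beta=2\alpha\leq4.8x$, and these are smaller than $\Phi$ and $\pi-\Psi$. The entries in our table come from $\Phi\sim10x$ and $\pi-\Psi\sim4\sqrt x$ as $x\to0$.

\section{Graphs with a Common Sample}\label{sec:examples}

We now drop the assumption $L\geq L_0+20\eps$ and give one pair of graphs for each of conditions (2)--(5). It is enough to bound the Hausdorff distance within each pair.

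\begin{lemma}\label{lem:common}
If $d_H(G,G')<2\eps$, then $G$ and $G'$ have a common $\eps$-sample.
\end{lemma}

\begin{proof}
Put $d=d_H(G,G')$, and take a finite $(\eps-d/2)$-dense subset of each graph. Replace each chosen point by the midpoint between it and a nearest point of the other graph. Each midpoint is within $d/2$ of both graphs, and each point of either graph is within $\eps$ of a midpoint.
\end{proof}

If angles are too small, an edge between two branch points can be contracted.

\begin{proposition}\label{prop:angle}
If $L\leq8\eps/\alpha$, then $\cG$ contains trees with five and with six vertices which have a common $\eps$-sample.
\end{proposition}

\begin{proof}
Work in a plane, and for signs $i,j\in\{\pm1\}$ let $t_{ij}=(i\cos\frac\alpha2,\,j\sin\frac\alpha2)$. Let $G$ consist of the edge joining $(\pm L/2,0)$ and, for each $i,j$, an edge of length $\Lambda$ from $(iL/2,0)$ in direction $t_{ij}$. Let $G'$ consist of four edges from the origin, in the directions $t_{ij}$, of length $\Lambda+\frac L2\cos\frac\alpha2$. Both graphs are in $\cG$ when $\Lambda$ is large.

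Orthogonal projection to the line $\R t_{ij}$ maps the path in $G$ from the origin to the corresponding leaf onto an edge of $G'$. It moves points by at most $\frac L2\sin\frac\alpha2<L\alpha/4\leq2\eps$. These four paths cover $G$, so Lemma \ref{lem:common} applies.
\end{proof}

If bends are too small, a polygon can gain a vertex.

\begin{proposition}\label{prop:bend}
If $L\leq16\eps/\beta-8\eps$, then for some $N$ the class $\cG$ contains a regular $N$-gon and a regular $(N+1)$-gon with a common $\eps$-sample.
\end{proposition}

\begin{proof}
Let $N+1=\lfloor2\pi/\beta\rfloor\geq6$, and inscribe both polygons in a circle of radius $Q=L/(2\sin\frac{\pi}{N+1})$. Their vertices are at least $L$ apart, their bends are at least $\beta$, and their angles exceed $1$. Comparing polar angles shows that non-incident vertices and edges are at least $L\cos(\pi/5)>L/2$ apart. So both polygons are in $\cG$.

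Each polygon meets every ray from the centre, at a distance between $Q\cos\frac\pi N$ and $Q$. As $\sin\frac\pi{N+1}\geq\frac N{N+1}\sin\frac\pi N$, their Hausdorff distance is at most
\[
Q\left(1-\cos\frac\pi N\right)\leq L\,\frac{N+1}{2N}\tan\frac{\pi}{2N}.
\]
This is less than $2\eps$. Indeed, $\cot t\geq1/t-t/2$ for $0<t\leq 1$, and $N>2\pi/\beta-2$, so
\[
\frac{4\eps N}{N+1}\cot\frac\pi{2N}\geq\frac{8\eps}{\pi}\cdot\frac{N^2-\pi^2/8}{N+1}\geq\frac{8\eps}\pi(N-1.1)>\frac{16\eps}\beta-8\eps\geq L.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:global}(b) and (c)]
Part (b) follows from Propositions \ref{prop:angle} and \ref{prop:bend}. For (c), choose $s\in(0,4\eps)$ larger than the number which replaces $4\eps$.

For condition (2), let $G$ be the edge joining $(\pm L,0)$ together with an isolated vertex at $(0,s)$. Let $G'$ be the edge joining $(\pm L,s/2)$.

For condition (3), let $G$ consist of the edge joining $(\pm L,0,0)$ and the edge joining $(0,\pm L,s)$. Let $G'$ be the star with centre $(0,0,s/2)$ and leaves $(\pm L,0,s/2)$ and $(0,\pm L,s/2)$.

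In each case the other four conditions hold unchanged, the numbers of vertices differ, and $d_H(G,G')=s/2<2\eps$.
\end{proof}

\section{Local Rules and Their Limits}\label{sec:local}

\subsection{An Obstruction Modulo Three}

We construct a finely divided path which is within $\eps$ of a coarse path having a vertex at every third division point. A local rule would have to respond to each additional division point by a third of a vertex.

\begin{proof}[Proof of Theorem \ref{thm:local}(b)]
If $L_1=8\eps/\alpha$, Proposition \ref{prop:angle} shows that no rule of any radius detects vertices. So assume $L\leq18\eps/\beta-C\eps$. Then $\beta\leq18/C$, and by taking $C$ large we may assume that $\beta$ is below any given absolute constant. In particular $6L\leq L/(20\beta)$. All implied constants below are absolute. Suppose that a rule of radius $K$ detects vertices, with $K\leq L/(20\beta)$ if $n=2$.

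\emph{The division points.} Put
\[
Q=\frac L\beta,\qquad g=\frac{\beta(1+\beta)}3,\qquad m=3\left\lceil\frac1{3\beta}\right\rceil,\qquad
\gamma(\varphi)=(Q\cos\varphi,\,Q\sin\varphi,\,\eta\varphi).
\]
If $n\geq3$ we take $\eta=L$. If $n=2$ we take $\eta=0$ and omit the last coordinate.

Let $[0,\Theta]$ be made of four intervals of length $(m+1)g$, called \emph{switches}, separated by three intervals of length $kg$, called \emph{buffers}. If $n\geq3$, choose the integer $k$ with $Lkg>6K$. If $n=2$, take $k=m$. In that case $kg\geq1/3$ and $\Theta=7/3+O(\beta)<\pi$.

Let $S\subset\{1,2,3,4\}$. Divide each buffer into $k$ equal steps. Divide switch $j$ into $m+1$ equal steps if $j\in S$, and into $m$ equal steps otherwise. We obtain points $0=\varphi_0<\dots<\varphi_M=\Theta$ with
\[
M=4m+3k+|S|,\qquad g\leq\varphi_{i+1}-\varphi_i\leq g(1+\beta).
\]

\emph{The graphs.} If $|S|\in\{0,3\}$, then $3$ divides $M$. In this case let $G_S$ be the path with vertices $\gamma(\varphi_0),\gamma(\varphi_3),\dots,\gamma(\varphi_M)$. We check that $G_S\in\cG$.

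Parametrise $G_S$ by the polar angle $\varphi\in[0,\Theta]$. The point at angle $\varphi$ has distance $Q(1-O(\beta^2))$ from the axis and height $\eta\varphi+O(L\beta)$. Take two points which lie on disjoint vertices or edges. Their angles differ by at least $3g$. If the difference is at most $\pi$, their distance is at least
\[
2Q(1-O(\beta^2))\sin(3g/2)=L(1+\beta)(1-O(\beta^2))\geq L.
\]
Otherwise $n\geq3$, and their heights differ by more than $L$. This gives conditions (1)--(3).

The horizontal projections of consecutive edges turn through an angle $\omega\in[3g,3g(1+\beta)]$, and the edges have inclinations $\iota_1,\iota_2=O(\beta)$. The bend $\theta$ satisfies
\[
\sin^2\frac\theta2=\sin^2\frac{\iota_1-\iota_2}2+\cos\iota_1\cos\iota_2\sin^2\frac\omega2 .
\]
So $\theta=O(\beta)$ and $\theta\geq\omega(1-O(\beta^2))\geq\beta$. This gives conditions (4) and (5).

\emph{The samples.} For any $S$, let $c_i$ be the point with polar angle $\varphi_i$, height $\eta\varphi_i$, and distance $Q-L\beta/18$ from the axis. Let $P_S$ consist of the $c_i$ and the points dividing each $\overline{c_ic_{i+1}}$ into $J$ equal parts, where $J$ is large and independent of $S$. We claim that $P_S$ is an $\eps$-sample of $G_S$ when $|S|\in\{0,3\}$.

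Let $q_i$ be the point of $G_S$ at angle $\varphi_i$. If $3$ divides $i$, then $q_i=\gamma(\varphi_i)$. Otherwise $q_i$ lies on an edge from $\gamma(\varphi_i-a)$ to $\gamma(\varphi_i+b)$, where $a$ and $b$ equal $\beta/3$ and $2\beta/3$ in some order, up to factors $1+O(\beta)$. Its distance from the axis is
\[
Q\,\frac{\cos\frac{a+b}2}{\cos\frac{a-b}2}=Q\left(1-\frac{ab}2+O(\beta^4)\right)=Q-\frac{L\beta}9+O(L\beta^2).
\]
It divides the edge in the ratio $\sin a:\sin b$, so its height is $\eta\varphi_i+O(L\beta^3)$. In both cases
\begin{equation}\label{eq:sample}
\|c_i-q_i\|\leq\frac{L\beta}{18}(1+O(\beta))\leq\eps\left(1-\frac{C\beta}{18}\right)(1+O(\beta))<\eps,
\end{equation}
provided $C$ is large. Since $G_S$ is the union of the segments $\overline{q_iq_{i+1}}$, linear interpolation proves the claim for large $J$.

\emph{The count.} For any finite $P$ and any $x\in\R^n$, set $w_P(x)=1$ if $x\in P_0$ and $x$ is the lexicographically first point of its component in $\mathfrak G_\tau(P_0\cap B_{2K}(x))$. Otherwise set $w_P(x)=0$. This value depends only on $x$ and $P\cap B_{3K}(x)$. If $P$ is an $\eps$-sample of $G\in\cG$, the components of $\mathfrak G_\tau(P_0)$ have diameter at most $2K$, and so $\sum_xw_P(x)$ is the number of vertices of $G$.

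Sample points over different switches are more than $6K$ apart, however the switches are divided. For $n\geq3$ this is the choice of $k$. For $n=2$ their distance is at least $2Q(1-O(\beta^2))\sin(1/6)>0.3\,Q\geq6K$. Hence, for each $x$, the value $w_{P_S}(x)$ depends on at most one switch. Writing $W(S)=\sum_xw_{P_S}(x)$, we conclude that there are integers $\Delta_1,\dots,\Delta_4$ with
\[
W(S)=W(\emptyset)+\sum_{j\in S}\Delta_j\qquad\text{for all }S.
\]
When $|S|=3$, the graph $G_S$ has one more vertex than $G_\emptyset$, so $\sum_{j\in S}\Delta_j=1$. Adding these four equations gives $3(\Delta_1+\Delta_2+\Delta_3+\Delta_4)=4$, which is impossible.
\end{proof}

In this construction, and in Propositions \ref{prop:angle} and \ref{prop:bend}, non-incident vertices and edges are more than $L/2$ apart. So the constants $8$, $16$ and $18$ would not improve even if $4\eps$ were raised to $L/2$ in conditions (2) and (3).

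\subsection{A Matching Rule and Its Correctness}

Above the threshold $L_1$, three graphs can no longer be interleaved. More precisely, the partner relation becomes transitive.

\begin{proposition}\label{prop:transitive}
Let $L\geq L_1+100\eps$. For $i=0,1,2$, let $x_i$ be a vertex of $G_i\in\cG$, and suppose that the three graphs have $\eps$-samples which agree on $B_{4L}(x_1)$. If $\|x_0-x_1\|<L/2$ and $\|x_1-x_2\|<L/2$, then $\|x_0-x_2\|<L/2$.
\end{proposition}

\begin{proof}
Suppose not. Read the indices of the graphs modulo $3$. Using Proposition \ref{prop:partner}, extend the given points to a sequence $x_{-2},\dots,x_6$, where $x_k$ is a vertex of $G_k$ and consecutive terms are partners. All terms lie in $B_{5L/2}(x_1)$, so the three samples agree on each $B_{L+\eps}(x_k)$. Every step satisfies
\[
\|x_k-x_{k+1}\|<\ell+5\delta\leq L/2-20\delta.
\]

By uniqueness of partners, each of $x_{k+3}=x_k$ and $x_{k+2}=x_{k-1}$ is equivalent to $\|x_k-x_{k+2}\|<L/2$. This inequality fails for $k=0$, and hence for all $k$. So $\|x_k-x_{k+3}\|\geq L$ throughout. It follows that every step is longer than $40\delta$, and that one of any three consecutive steps has length at least $L/3$. After shifting the indices by at most $2$, we have points $x_{-2},\dots,x_4$ with all these properties and with
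\[
A:=\|x_0-x_1\|\in[L/3,L/2).
\]

\emph{Claim.} For $-2\leq k\leq1$, the segment $e_k=\overline{x_kx_{k+3}}$ is an edge of $G_k$. Its tube contains every point $z\in\st(x_{k+1})\cup\st(x_{k+2})$ which is within $\rho-\delta$ of both $x_{k+1}$ and $x_{k+2}$. In particular $x_{k+1},x_{k+2}\in T(e_k)$.

To prove this, we may assume $z\in\st(x_{k+1})$, as the other case follows by reversing the sequence. Take a sample point $p$ within $\eps$ of $z$, and a point $y$ within $\eps$ of $p$ on a piece $e$ of $G_k$. Then $y\in\core(x_{k+1})$, so $e$ contains $x_k$ by Proposition \ref{prop:core}.

Now consider the path $\overline{x_{k+1}z}\cup\overline{zy}$, which lies in $B_\rho(x_{k+2})$. Its first segment is in $G_{k+1}$ and its second is in $B_\eps(p)$, so it lies in $T(G_{k+2})$. It starts in $T(\st(x_{k+2}))$ by Proposition \ref{prop:partner}. Lemma \ref{lem:overlap}(b) gives $y\in\core(x_{k+2})$, so $e$ also contains $x_{k+3}$. Thus $e=e_k$ and $z\in T(e_k)$. As $z=x_{k+1}$ is allowed, the claim is proved.

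\emph{The degree of $x_1$ is at most $2$.} Let $f$ be an edge at $x_1$. By the claim, its initial segment of length $16\delta$ lies in $T(e_0)$. So $f$ makes an angle at most $\arcsin(1/8)$ with the line of $e_0$. The points $x_0,x_1,x_2$ lie in $T(e_0)$, so $x_0-x_1$ and $x_2-x_1$ make angles at most $\arcsin(1/20)$ with that line. They point in opposite directions along it, because $\overline{x_0x_2}$ is the longest side of the triangle $x_0x_1x_2$. Hence $f$ is within $11^\circ$ of $x_2-x_1$ or of $x_0-x_1$.

In the first case, the initial segment of $f$ of length $r\leq\rho-\delta$ stays within $\rho-\delta$ of $x_2$. By the claim, $f$ follows the line of $e_0$. In the second case, in the same way, $f$ follows the line of $e_{-1}$. Two edges in the same case would follow the same line in the same direction, which Lemma \ref{lem:follow} forbids.

\emph{The bend at $x_1$ is too small.} Put $A'=\|x_1-x_3\|\geq L-A$, and $\sigma=\arcsin(\delta/A)+\arcsin(\delta/A')$. Since $x_1\in T(e_0)$, we have $\angle x_0x_1x_3\geq\pi-\sigma$. Since $x_0\in T(e_{-2})$ and $x_3\in T(e_1)$, the edges $e_{-2}$ and $e_1$ form an angle of at least $\pi-2\sigma$ at $x_1$. Using $\arcsin t\leq t/(1-t)$,
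\[
2\sigma\leq\frac{2\delta}{A-\delta}+\frac{2\delta}{L-A-\delta}\leq\frac{2\delta}{L/3-\delta}+\frac{2\delta}{2L/3-\delta}\leq\frac{18\eps}{L-6\eps}<\beta.
\]
So these two edges are distinct, and $x_1$ has degree $2$ and bend less than $\beta$. This contradicts condition (5).
\end{proof}

The rule is now simple to state: select the samples lying next to any point which could be a vertex, given the nearby data.

\begin{proof}[Proof of Theorem \ref{thm:local}(a)]
Given $P$, call $x\in\R^n$ a \emph{candidate} if it is a vertex of some $H_x\in\cG$ having an $\eps$-sample which agrees with $P$ on $B_{5L}(x)$. Let $P_0$ be the set of points of $P$ within $\eps$ of a candidate. This is a local rule of radius $6L$.

Let $P$ be an $\eps$-sample of $G\in\cG$. By Proposition \ref{prop:transitive}, being at distance less than $L/2$ is an equivalence relation on the candidates. The vertices of $G$ are candidates, and Proposition \ref{prop:partner}, applied to $H_x$ and $G$, shows that each class contains exactly one of them.

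Let $x,y$ be candidates with $\|x-y\|\leq L$. Then $x$ has a partner in $H_y$, at distance less than $L/2-20\delta$ from $x$. This partner is either $y$ or at least $L$ from $y$. So equivalent candidates are less than $L/2-20\delta$ apart, and inequivalent candidates are more than $L/2+20\delta$ apart.

Every vertex of $G$ has a sample within $\eps$ of it. Therefore $\mathfrak G_{L/2}(P_0)$ has exactly one component for each class, and this component lies within $L/2$ of the vertex of $G$ in that class.
\end{proof}

\section{Limits on Vertex Prediction}\label{sec:prediction}

Once the abstract graph is known, Bokor, Turner and Williams estimate the positions of its vertices, and they report errors smaller than the noise in their computations. Theorem \ref{thm:global}(a) shows that, when $L\geq L_0+20\eps$, any graph in $\cG$ fitting the sample has error less than $L_0/2+10\eps$. In the worst case, some dependence on the angle is unavoidable.

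\begin{proposition}
There are two stars with three leaves in $\cG$ which have a common $\eps$-sample, and whose centres are $4\eps/\alpha$ apart. Every estimate of the centre from this sample has error at least $2\eps/\alpha$ for one of them.
\end{proposition}

\begin{proof}
For $t\in\{0,4\eps/\alpha\}$, join $(t,0)$ to $(-\Lambda,0)$, and add two edges at $(t,0)$ of length $\Lambda-t\cos\frac\alpha2$ in the directions $(\cos\frac\alpha2,\pm\sin\frac\alpha2)$. Both stars are in $\cG$ for large $\Lambda$. The projection used in Proposition \ref{prop:angle} bounds their Hausdorff distance by $(4\eps/\alpha)\sin\frac\alpha2<2\eps$.
\end{proof}

With $\alpha=\Phi$ and $\Lambda$ large, these stars satisfy the assumptions of \cite{btw}. The unavoidable error is then asymptotic to $R/5$ as $R/\eps\to\infty$.

The constant $18$ also governs estimators which may inspect the whole sample, but which do not depend on a choice of coordinates.

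\begin{proposition}
Consider maps from finite subsets of $\R^n$ to finite subsets of $\R^n$ which commute with isometries, and which send every $\eps$-sample of every $G\in\cG$ to a set with as many points as $G$ has vertices. Such a map exists if $L\geq L_1+100\eps$. For $n=2$ and a sufficiently large absolute constant $C$, none exists if $L\leq L_1-C\eps$.
\end{proposition}

\begin{proof}
The rule in the proof of Theorem \ref{thm:local}(a) commutes with isometries, so we may return the centroids of its components. They are distinct, because each is less than $L/2$ from its own vertex.

For the converse, Proposition \ref{prop:angle} lets us assume $L_1=18\eps/\beta$. Let $G\in\cG$ be the regular $N$-gon of side $L$ centred at the origin, where $N=\lfloor2\pi/\beta\rfloor$. Its circumradius is $Q=(L/\beta)(1+O(\beta))$. Take $3N$ equally spaced angles $\varphi_i$, including those of the vertices, and construct the points $c_i$ and the sample as in the proof of Theorem \ref{thm:local}(b). The steps are $(\beta/3)(1+O(\beta))$, so \eqref{eq:sample} still holds. We obtain an $\eps$-sample of $G$ which is invariant under rotation by $2\pi/(3N)$. Its image under the map has the same symmetry, so its size is $0$ or $1$ modulo $3N$. It therefore cannot have $N$ points.
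\end{proof}

\section{Future Directions}

The positive parts of Theorems \ref{thm:global} and \ref{thm:local} involve a search over graphs that fit the data. They show that the lower bounds are sharp up to an additive $O(\eps)$ in $L$, but they do not replace the algorithm of \cite{btw} in practice. Two questions remain open:
\begin{enumerate}
\item Can the thresholds $L_0$ and $L_1$ be attained in time polynomial in the size of the sample and in the dimension?
\item For the $2$-complexes of \cite{bleile}, what are the corresponding thresholds for dihedral angles, and do local and global methods again differ?
\end{enumerate}

\end{document}
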